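# N-SELECTION WITHOUT COMMUNICATION IN MISSPECIFIED LINEAR CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the N-Selection protocol, $N$ agents must pull distinct arms of a linear contextual bandit. Each agent's rewards deviate from the common linear model in their own way, by at most $\varepsilon$. We ask what this misspecification costs when the agents share nothing but a random seed. For a common catalog and arbitrary contexts, we give a polynomial-time algorithm that avoids all collisions with high probability and has regret $\tilde O(N^2d^{5/2}\sqrt T+Nd^2\varepsilon T)$, whatever the number of arms. The algorithm is given $\varepsilon$, and this is unavoidable: regret at most $\varepsilon T/9$ on all well-specified instances forces regret at least $T/36$ on some $\varepsilon$-misspecified instance. For heterogeneous catalogs, when every agent can learn the parameter, we determine the minimax rate for every system of catalogs. It is $\tilde\Theta(T(\varepsilon+T^{-1/2})^{1-1/\kappa})$, where $\kappa$ is the number of batches an adversary needs to defeat online matching on the catalog graph. Every $\kappa\in\{2,3,\dots,\infty\}$ occurs.

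## 1 INTRODUCTION

Suppose that several regional platforms each feature one product per day, and that a product can be supplied to only one platform at a time. A linear model of product features predicts revenue everywhere, up to a small regional error. Anonymous (2027) formalizes the ingredients of this situation: local arm catalogs, agent-wise misspecification, and an *N-Selection* protocol in which the pulled arms must be distinct. The algorithms proposed there pool all observations, and each agent chooses after seeing the choices of the agents before it.

Is that communication needed? Without it, a platform must predict the other platforms' choices from its own data. Disagreement caused by noise fades with time, but disagreement caused by misspecification does not. An error of size $\varepsilon$ can then send two platforms to the same product and cost a constant in every round. This paper determines when that can be prevented, and at what price.

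### 1.1 CONTRIBUTION

- **Algorithm.** With a common catalog, Silent N-Selection (SNS) attains the optimal dependence $\sqrt T+\varepsilon T$, up to logarithms, on every context sequence (Theorem 1). To our knowledge, no $\sqrt T$ bound without communication or collisions was known for linear contextual bandits, even at $\varepsilon=0$.
- **Impossibility of Adaptation.** Without communication, an algorithm tolerates misspecification only up to the order of its per-round regret on well-specified instances (Theorem 2).
- **Classification of Catalogs.** For heterogeneous catalogs, the per-round price of misspecification is one of $\varepsilon^{1/2},\varepsilon^{2/3},\varepsilon^{3/4},\dots,\varepsilon$, and a finite matching game decides which (Theorem 3). Deleting a single arm from each catalog already produces all the fractional exponents (Proposition 2).

### 1.2 RELATED WORK

**Misspecified Linear Bandits.** For a single learner, misspecification costs about $\varepsilon\sqrt d$ per round (Lattimore et al., 2020), and $\varepsilon$ need not be known (Foster et al., 2020; Takemura et al., 2021). Anonymous (2027) states similar guarantees for agents that pool their data. We take the setting from that paper and use none of its theorems.

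**Multi-Player Bandits.** When collisions affect feedback, players can use them to send messages (Huang et al., 2022; Gan, 2026). The closest work excludes this channel. Bubeck & Budzinski (2020), for two players and three arms, and Bubeck et al. (2021), in general, obtain $\sqrt T$ regret with no collisions. Liu & Sellke (2022) find the optimal gap-dependent trade-offs. These three papers assume fixed arms, identical means and a common catalog.

Our upper bounds use the central idea of Bubeck et al. (2021): agents descend a tree of randomized decisions, stop early near a boundary, and are safe at adjacent nodes. Lemma 8 also uses their device of placing random cuts relative to the current range. Our lower bounds build on the argument of Liu & Sellke (2022) that tracks which player owns a good arm.

**Other Tools.** Layers that depend only on earlier layers come from Auer (2002) and Chu et al. (2011). Agreement through randomly shifted rounding is standard in replicable learning (Impagliazzo et al., 2022). Feng & Niazadeh (2021) study competitive ratios for matching with batch arrivals, whereas our game asks for exact optimality on a known graph. The rerouting in Lemma 6 is in the spirit of matching reconfiguration (Ito et al., 2011).

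## 2 PROBLEM FORMULATION

There are $N\ge2$ agents, $K>N$ arms and $T\ge2$ rounds. Agent $n$ has a catalog $K_n\subseteq[K]$. The catalogs are public and cover $[K]$. A *profile* is a tuple $\mathbf i\in\prod_nK_n$, and an *assignment* is a profile with distinct entries. We assume that an assignment exists. The catalog is *common* if every $K_n=[K]$.

**Definition 1 (Misspecified instance).** Let $\varepsilon\in[0,1]$ and $M\ge1$. An $\varepsilon$-misspecified instance fixes in advance a parameter $\theta\in\mathbb R^d$ with $\|\theta\|_2\le M$, features with $\|x_t(i)\|_2\le1$, and means $\mu_{t,n}(i)\in[0,1]$ such that
$$y_t(i):=\theta^\top x_t(i)\in[0,1],\qquad |\mu_{t,n}(i)-y_t(i)|\le\varepsilon .$$
The instance is *well-specified* if $\varepsilon=0$.

We measure misspecification by the largest agent-wise level. The size-weighted level of Anonymous (2027) lies between $1/K$ and $N$ times this quantity.

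In round $t$, all agents see the $K$ feature vectors and choose arms $i_{t,n}\in K_n$ simultaneously. Agent $n$ observes $r_{t,n}(i_{t,n})$, where $r_{t,n}(i)=\mu_{t,n}(i)+\eta_{t,n}(i)$. The noises are independent, centered and 1-sub-Gaussian. Our lower bounds use standard Gaussian noise.

As in Liu & Sellke (2022), colliding agents earn nothing, but their observations are unaffected. Thus
$$\mathrm{val}_t(\mathbf i)=\sum_n\mu_{t,n}(i_n)\,\mathbf 1\{i_{n'}\ne i_n\ \text{for all }n'\ne n\},\qquad R(T)=\sum_{t=1}^T\Big(\max_{\mathbf i}\mathrm{val}_t(\mathbf i)-\mathrm{val}_t(\mathbf i_t)\Big).$$
Write $\ell_y(\mathbf i)$ for the one-round regret of $\mathbf i$ when all agents have the means $y\in[0,1]^K$. The regret of round $t$ is within $2N\varepsilon$ of $\ell_{y_t}(\mathbf i_t)$, which we call its *loss*.

**Definition 2 (Silent algorithm).** An algorithm is *silent* if each agent's action depends only on the features seen so far, its own observations and randomness, and a shared random seed independent of the instance.

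## 3 ALGORITHM

This section treats the common catalog. We first define a *reference run*, which is told rounded values of a few linear functions of $\theta$. We then explain how each agent reconstructs enough of this run from its own rewards. Set
$$J=\lceil\log_2T\rceil,\quad H=2J,\quad \lambda=(4MT)^{-2},\quad D=\lceil d\log_2(1+T/\lambda)\rceil,\quad \Lambda=2DH,$$
and $\beta=1+2NH\sqrt{\ln(2NT^3)}$. If $T<D$, the agents play a fixed assignment. Otherwise let
$$\bar s=\lceil\log_2(T/D)\rceil,\quad m_s=2^{\bar s-s},\quad w_j=2^{-j},\quad h_j=\frac{w_j}{4\sqrt D},\quad \rho_k=2^{1-k}\beta\sqrt\Lambda .$$

**The path of a round.** A *node* is a pair $(j,s)$ of nonnegative integers. It has *scale* $s$ and *depth* $j+s$. Write $C'\prec C$ if $C'\ne C$ and $C'\le C$ coordinatewise. Nodes with $j<J$ and $s\le\bar s$ are *cells*. Each cell has an initially empty list of stored queries $u\in\mathbb R^d$ with answers $\bar v_u$, and a matrix $W=\lambda I+\sum_uuu^\top$.

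Round $t$ starts at $(0,0)$ with accepted arms $A=\emptyset$ and undecided arms $Z=[K]$. At a cell $(j,s)$, one of two things happens.

- *Hit:* $\|x_t(i)\|_{W^{-1}}\le1$ for all $i\in Z$. Let $\bar y(i)=x_t(i)^\top W^{-1}\sum_uu\bar v_u$, and let $\zeta$ be the $(N-|A|)$-th largest of these values on $Z$. Move the arms with $\bar y(i)>\zeta+w_j$ to $A$, discard those with $\bar y(i)<\zeta-w_j$, and go to $(j+1,s)$.
- *Miss:* otherwise, call the first violating arm the *probe* and go to $(j,s+1)$.

The path ends at the first node that is not a cell. That node has depth at most $H$.

Each node on the path receives the lexicographically first $N$-set $B$ that contains its probe, if any, and satisfies $A\subseteq B\subseteq A\cup Z$, with $(A,Z)$ taken on arrival. The first set is given to the agents by a fresh uniformly random bijection. At each later node, the arms leaving $B$ are replaced by those entering it, in order of index, and the other agents stay put. This attaches an assignment to every node of the path.

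**Queries.** The misses of cell $(j,s)$ are grouped into phases of length $2m_s$. Let $z_1,\dots,z_{2m_s}$ be the probe features of a phase. Draw $\tau$ uniformly from $[m_s]$, and draw a grid of spacing $h_j$ with a uniform shift. The phase's query is $u=z_\tau$. Its answer $\bar v_u$ is $\theta^\top u$ rounded down to the grid.

Let $k_s$ be the largest integer with $4^{k_s}\le m_s$ and $2^{k_s}\varepsilon\le\beta$. For $0\le k\le k_s$, *window* $k$ consists of the misses $\tau,\dots,\tau+4^k-1$. When it ends, the cell tests whether
$$\|u\|_{V_k^{-1}}^2\le\Lambda4^{-k},\qquad V_k=\lambda I+\sum_{p\in\text{window }k}z_pz_p^\top. \tag{1}$$
The query is *active* from miss $\tau$ until a test fails or its last window ends. If it passes every test, it is stored when the phase ends.

**Scores.** Each round draws $L_t$ uniformly from $\{0,\dots,H-1\}$. The round *samples* a query if its path has a miss at depth $L_t$ and the query is active in that cell. All the random choices above are independent and come from the shared seed.

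Consider a miss $p$ in a window. Let $Y_{p,n}$ be the reward that agent $n$ would observe on the probe. Let $\xi_{p,n}$ indicate that $L_t$ equals the cell's depth in that round and that the cell's assignment gives the probe to $n$. After a passed test $k$, set
$$\hat v_{n,k}=NH\sum_{p\in\text{window }k}(u^\top V_k^{-1}z_p)\,\xi_{p,n}Y_{p,n},$$
and let $\hat g_{n,k}$ be the distance from $\hat v_{n,k}$ to the grid. The agent's *score* $c_n$ for the query starts at zero and is updated by
$$c_n\leftarrow\begin{cases}H,&c_n>0,\\ \min\big\{H,\ \max\{0,\ \lfloor\hat g_{n,k}/(2\rho_k)\rfloor-H\}\big\},&c_n=0.\end{cases}\tag{2}$$
When the score first becomes positive, the agent rounds $\hat v_{n,k}$ down to the grid and takes this as the answer. Its *cap* for the query is the depth of the query's cell plus its score.

> **Algorithm 1: SNS, agent $n$ in round $t$**
>
> 1. A node $C$ on the path is *constrained* by all queries stored in cells $C'\prec C$. It is also constrained by the sampled query, if that query's cell precedes $C$.
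> 2. The node is *open* if the agent's cap for each constraining query is at least the depth of $C$.
> 3. Follow the path, using one's own answers, until it ends or the next node is not open.
> 4. Pull the arm given by the current node's assignment, then update the cells and scores.

With fixed arms, a value near a grid point can be resolved by pulling the same arm for longer. Here the feature $u$ may never return. The random index $\tau$ deals with this, because most vectors in any sequence are well represented by the vectors that follow them. The scales ensure that a query based on few samples can obstruct only few rounds.

## 4 THEORETICAL FINDINGS

Complete proofs are in Appendix B.

### 4.1 Upper bound

**Theorem 1 (Regret of SNS).** *For a common catalog, SNS is silent and runs in polynomial time. On every $\varepsilon$-misspecified instance, it has no collision with probability at least $1-1/T$, and*
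$$\mathbb E R(T)=\tilde O\big(N^2d^{5/2}\sqrt T+Nd^2\varepsilon T\big),$$
*where $\tilde O$ hides powers of $\log(NMT)$.*

Ordinary multi-player bandits are the case $d=K$, $M=\sqrt K$, $\varepsilon=0$.

Table 1: Regret without communication. The last row assumes Condition 1 and suppresses the dependence on parameters other than $T$ and $\varepsilon$.

| Setting | Source | Bound |
|---|---|---|
| Fixed arms, common catalog, $\varepsilon=0$ | Bubeck et al. (2021) | $O(NK^{11/2}\sqrt{T\log T})$ |
| Arbitrary contexts, common catalog | Theorem 1 | $\tilde O(N^2d^{5/2}\sqrt T+Nd^2\varepsilon T)$ |
| Arbitrary catalogs | Theorem 3 | $\tilde\Theta(T^{\frac12+\frac1{2\kappa}}+\varepsilon^{1-\frac1\kappa}T)$ |

### 4.2 Lower bound

**Theorem 2 (No adaptation).** *Let the catalog be common, $d\ge3$ and $0<\varepsilon\le1/4$. If a silent algorithm has $\mathbb ER(T)\le\varepsilon T/9$ on every well-specified instance, then it has $\mathbb ER(T)\ge T/36$ on some $\varepsilon$-misspecified instance.*

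In particular, every silent algorithm with $\tilde O(\sqrt T)$ regret suffers linear regret under misspecification as small as $\tilde O(T^{-1/2})$. Theorem 1 shows that this trade-off is tight up to factors polynomial in $N$, $d$ and $\log(MT)$.

### 4.3 On the optimal rate for heterogeneous catalogs

The *catalog graph* joins agent $n$ to the arms in $K_n$. For a bipartite graph $\Gamma$ of agents and arms, let $\mathrm{rk}_\Gamma(S)$ be the largest size of a matching that uses only arms in $S$. We omit the subscript for the catalog graph.

**Definition 3 (Batch number).** In the *$m$-batch game* on a known graph $\Gamma$, an adversary adaptively reveals disjoint, possibly empty, arm sets $S_1,\dots,S_m$. After seeing $S_j$, a matcher irrevocably matches some of its arms to adjacent unmatched agents. The matcher wins if its matching has size $\mathrm{rk}_\Gamma(S_1\cup\dots\cup S_j)$ after every batch $j$. Call $\Gamma$ *$m$-good* if the matcher has a winning strategy. The *batch number* $\kappa$ is the least $m$ for which the catalog graph is not $m$-good, or $\infty$ if there is none.

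Every graph is 0-good and 1-good, and at most $K$ batches are nonempty. Hence $\kappa\in\{2,\dots,K\}\cup\{\infty\}$.

With heterogeneous catalogs, an agent may be unable to learn about arms that matter to it. Take catalogs $\{1,3\}$ and $\{2,3\}$, features $x_t(i)=e_i$, and $\theta=(\frac12,\frac12\pm\frac14,1)$. The first agent's correct arm depends on a sign about which it observes nothing, so every silent algorithm has regret at least $T/8$ for one of the signs. The next condition removes this obstacle.

**Condition 1.** For a known $\gamma>0$, every $t$ and all arms $i_1,\dots,i_t$,
$$I+\sum_{t'\le t}x_{t'}(i_{t'})x_{t'}(i_{t'})^\top\succeq\gamma tI.$$

Let $R^*(T,\varepsilon)$ be the minimax expected regret of silent algorithms over $\varepsilon$-misspecified instances satisfying Condition 1.

**Theorem 3 (Tight rate for every catalog system).** *Let $d\ge K$, $M\ge\sqrt K$ and $\gamma\le1/(2d)$. With $1/\infty=0$,*
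$$c\,T\big(\varepsilon+T^{-1/2}\big)^{1-1/\kappa}\ \le\ R^*(T,\varepsilon)\ \le\ C\,T\Big(\varepsilon+\sqrt{\tfrac{\log T}{T}}\Big)^{1-1/\kappa}.$$
*Here $c>0$ depends only on $K$, and $C$ is polynomial in $K,d,M,1/\gamma$. The upper bound holds for all $d,M,\gamma$, and its algorithm has no collision with probability at least $1-1/T$.*

Agents that share one estimate can play its best assignment and obtain regret $\tilde O(\sqrt T+\varepsilon T)$ for all catalogs. The fractional exponents are therefore caused entirely by silence. The case $\kappa=\infty$ also shows that the dependence on $T$ and $\varepsilon$ in Theorem 1 is optimal up to logarithms.

## 5 CASE STUDY

### 5.1 Nested catalogs

**Proposition 1.** *If any two catalogs are disjoint or nested, then $\kappa=\infty$.*

This covers the common catalog. It also covers the catalogs in the first experiment of Anonymous (2027), which are two halves of $[K]$ and $[K]$ itself.

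### 5.2 Catalogs that miss one arm

**Proposition 2.** *If $K_n=[K]\setminus\{n\}$ for every $n$, then $\kappa=1+\lceil(N-1)/(K-N)\rceil$.*

For $K\ge2N-1$, these almost identical catalogs have minimax regret $\tilde\Theta(T^{3/4}+\sqrt\varepsilon\,T)$. For $K=N+1$ we get $\kappa=N$, so every exponent in Theorem 3 occurs.

## 6 CONCLUSION AND FUTURE WORK

N-Selection with a common catalog can be run silently at the usual rate in $T$ and $\varepsilon$, provided that a bound on $\varepsilon$ is known. With heterogeneous catalogs, the rate under Condition 1 is set by the batch number.

We have not determined the optimal powers of $N$ and $d$ in Theorem 1, and the constants in Theorem 3 are far apart as $K$ grows. The algorithm for Theorem 3 uses a winning strategy for the batch game, and we do not know how to compute one efficiently. It would also be natural to classify the catalogs when each agent sees only the features of its own arms.

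## A USEFUL FACTS

**Fact 1 (Edmonds & Fulkerson, 1965).** The sets of arms that can be matched to distinct agents form a matroid with rank function $\mathrm{rk}$. Consequently, for any ordering of the arms by nonincreasing $y\ge0$, some optimal assignment uses exactly $\mathrm{rk}(I)$ arms from each prefix $I$.

**Fact 2 (Dulmage & Mendelsohn, 1958).** For any maximum matching of a bipartite graph, the arms reachable from an unmatched arm by an alternating path, possibly of length zero, are exactly the arms missed by some maximum matching. Every neighbor of this set is matched into it.

**Fact 3 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_t$ be predictable, let $\eta_t$ be conditionally 1-sub-Gaussian, and let $V_t=I+\sum_{t'\le t}x_{t'}x_{t'}^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{t'\le t}\eta_{t'}x_{t'}\Big\|_{V_t^{-1}}^2\le2\ln(1/\delta)+\ln\det V_t.$$

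**Fact 4 (Chain rule and Pinsker's inequality).** Suppose that two environments with standard Gaussian noise have means differing by at most $a$. Then the laws of any adaptive experiment with $m$ observations are within total variation distance $a\sqrt m/2$.

## B DETAILED PROOFS

### B.1 Proof of Theorem 1

If $T<D$, the regret is at most $NT\le N\sqrt{DT}$. Assume $T\ge D$.

We repeatedly use the following structure of the reference run. The visits to a cell $C$ depend only on the cells $C'\prec C$. The hits, misses and queries of $C$ depend in addition on its own indices $\tau$, but not on its own grids or answers. None of these objects depends on the noise, the depths $L_t$ or the random bijections. We define $\hat v_{n,k}$ and the scores on the reference run, whether or not the rewards involved are observed. Lemma 5 will justify this.

**Lemma 1 (Accuracy).** *Each cell stores at most $D$ queries. On arrival at $(j,s)$, we have $|A|<N\le|A|+|Z|$, and any assignment onto a set between $A$ and $A\cup Z$ has loss at most $6Nw_j$.*

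*Proof.* The matrix $W$ is constant during a phase, and the query satisfies $\|u\|_{W^{-1}}>1$. Storing it therefore at least doubles $\det W$. Since $\lambda^d\le\det W\le(\lambda+T)^d$, at most $D$ queries are stored.

At a hit, let $i\in Z$ and $x=x_t(i)$. By Cauchy–Schwarz,
$$|\bar y(i)-y_t(i)|\le h_j\sum_u|x^\top W^{-1}u|+\lambda|x^\top W^{-1}\theta|\le h_j\sqrt D+\sqrt\lambda M\le w_j/2 .$$
So $\zeta$ is within $w_j/2$ of the $(N-|A|)$-th largest true value on $Z$. Accepted arms lie strictly above that value, and discarded arms lie strictly below it. By induction, every optimal $N$-set lies between $A$ and $A\cup Z$, and $|A|<N$.

The remaining values are within $3w_{j+1}$ of $\zeta$. Hence $y_t$ has range at most $6w_j$ on $Z$ on arrival at any node $(j,s)$, which gives the loss bound. □

Let $T_s$ be the number of rounds whose path reaches scale $s$.

**Lemma 2 (Few misses).** *Each cell starts at most $3D$ phases in expectation, and $\mathbb ET_s\le12JDm_s$ for $0\le s\le\bar s+1$.*

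*Proof.* Condition on the preceding cells and on the cell's earlier phases. This fixes the probe features of the current phase and whether it finishes by round $T$. Its index $\tau$ is still uniform. Suppose that the phase finishes.

Fix $k$ and divide $[m_s]$ into intervals of length $4^k$. In an interval with last index $p^*$, put $\tilde V_p=\lambda I+\sum_{p'=p}^{p^*}z_{p'}z_{p'}^\top$. Summing over the interval,
$$\sum_p\|z_p\|^2_{\tilde V_p^{-1}}=\sum_p\Big(1-\frac{\det\tilde V_{p+1}}{\det\tilde V_p}\Big)\le\sum_p\ln\frac{\det\tilde V_p}{\det\tilde V_{p+1}}\le D .$$
Since $V_k\succeq\tilde V_\tau$, the left side of (1) has mean at most $D4^{-k}$. Test $k$ thus fails with probability at most $1/(2H)$. There are at most $H$ tests, so the query is stored with probability at least $1/2$.

By Lemma 1, the expected number of finished phases is at most $2D$, and at most one more is started. For $s\ge1$, $T_s$ counts the misses in the $J$ cells of scale $s-1$, so $\mathbb ET_s\le J\cdot3D\cdot2m_{s-1}$. Finally, $T_0=T\le Dm_0$. □

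**Lemma 3 (Estimation).** *With probability at least $1-1/T$, we have $|\hat v_{n,k}-\theta^\top u|\le\rho_k$ for all agents, queries and passed tests.*

*Proof.* Condition on all indices $\tau$ and all grids. Let $\alpha_p=u^\top V_k^{-1}z_p$. By (1), $\|\alpha\|_2\le\|u\|_{V_k^{-1}}\le2^{-k}\sqrt\Lambda$.

The $\xi_{p,n}$ are independent over $p$ and have mean $1/(NH)$. Also $\sum_p\alpha_p\theta^\top z_p=\theta^\top u-\lambda u^\top V_k^{-1}\theta$. The bias of $\hat v_{n,k}$ is therefore at most
$$\sqrt\lambda M\|u\|_{V_k^{-1}}+\varepsilon\|\alpha\|_1\le(1+2^k\varepsilon)2^{-k}\sqrt\Lambda\le(1+\beta)2^{-k}\sqrt\Lambda .$$
After centering, $\xi_{p,n}Y_{p,n}$ is sub-Gaussian with variance proxy $1+\frac14\le2$. So $\hat v_{n,k}$ is within $(\beta-1)\|\alpha\|_2$ of its mean, except with probability $1/(NT^3)$. The two errors sum to at most $\rho_k$.

Different windows end at different misses, and there are at most $T(\bar s+1)\le T^2$ misses. A union bound finishes the proof. □

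Call this event $\mathcal E$. The *margin* $g$ of a query is the distance from $\theta^\top u$ to its grid.

**Lemma 4 (Scores).** *On $\mathcal E$, the following hold for every query.*

1. *An agent with positive score has the correct answer.*
2. *If $g\ge(4H+1)\rho_k$, all scores equal $H$ after test $k$ is passed.*
3. *The scores of two agents always differ by at most one.*

*Proof.* On $\mathcal E$ we have $|\hat g_{n,k}-g|\le\rho_k$. A score first becomes positive only if $\hat g_{n,k}\ge2(H+1)\rho_k$. In that case no grid point separates $\hat v_{n,k}$ from $\theta^\top u$, which proves part 1. Part 2 follows directly from (2).

Up to and including the first window $k$ that produces a positive score, all agents use the second line of (2). Their values $\hat g_{n,k}$ are within $2\rho_k$ of each other, so their scores differ by at most one. The positive score implies $g\ge(2H+1)\rho_k\ge(4H+1)\rho_{k+1}$. By part 2, all scores equal $H$ after any later update. □

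**Lemma 5 (Implementation).** *On $\mathcal E$, each agent can compute from its own observations the node of the reference path at which Algorithm 1 stops, and that node's assignment. No collision occurs.*

*Proof.* Say that an agent *tracks* node $C$ in round $t$ if its caps for all queries stored earlier in cells $C'\prec C$ are at least the depth of $C$. Tracking $C$ implies tracking $C$ and every $C'\prec C$ in this round and all earlier rounds.

We prove two claims by induction on depth. First, the agent can decide whether it tracks $C$. Second, if it does, it knows all visits to $C$ so far, their assignments, the queries of $C$, and its own scores for them.

If the agent fails to track some $C'\prec C$, it does not track $C$. Otherwise it knows the relevant scores by induction and can decide. Suppose that it tracks $C$. Those scores are then positive, so by Lemma 4 it knows all stored answers in the preceding cells. It can therefore reproduce the visits, assignments, misses and queries of $C$.

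Now consider an earlier round that sampled a query of $C$ for which the agent's score was still zero. All nodes up to $C$ were open, and the next node was not. The agent therefore stopped at $C$ and observed $Y_{p,n}$ whenever $\xi_{p,n}=1$. These are all the rewards needed in (2). This completes the induction, and with it the first assertion.

A query constraining a node of the path also constrains the next node. By part 3 of Lemma 4, if the nodes up to depth $l+1$ are open to one agent, then those up to depth $l$ are open to all. So all agents stop within two consecutive nodes. An arm used at both nodes has the same owner at both, so there is no collision. □

Outside $\mathcal E$, an agent runs the same procedure with its own, possibly wrong, answers. The algorithm is thus always silent and runs in polynomial time. The complement of $\mathcal E$ contributes at most $N$ to the expected regret.

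**Bounding the loss.** Work on $\mathcal E$, and let $(j^*,s^*)$ be the earliest node at which an agent stops in a given round. The accepted arms of this node keep their owners at the next node. Hence the pulled set lies between its $A$ and $A\cup Z$, and the loss is at most $6Nw_{j^*}$.

Suppose first that this node ends the path. Rounds with $j^*=J$ lose at most $6N$ in total. Rounds with $s^*=\bar s+1$ lose at most $N\,\mathbb ET_{\bar s+1}\le6NJD$ in expectation.

Otherwise, the next node is closed to some agent by a query for which its score is below $H$. If that query belongs to cell $(j,s)$, then $j\le j^*+1$. Charge the round's loss, which is at most $12Nw_j$, to the query.

Fix a cell $(j,s)$. Condition on the preceding cells, on all cells of smaller scale, and on the cell's own indices $\tau$. This fixes $T_s$ and the cell's queries and windows, while its grids remain uniform. By Lemma 4, a query whose latest passed test is $k$ can be charged only if $g<(4H+1)\rho_k$. This has probability at most $10H\rho_k/h_j$. Its expected charge in any one round is thus at most
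$$12Nw_j\cdot10H\rho_k/h_j=480NH\sqrt D\,\rho_k .$$

The cell stores at most $D$ queries, and each constrains nodes in at most $T_s$ rounds. Maximality of $k_s$ gives $\rho_{k_s}\le4\sqrt\Lambda(\beta/\sqrt{m_s}+\varepsilon)$. By Lemma 2, stored queries cost at most
$$D\cdot12JDm_s\cdot480NH\sqrt D\,\rho_{k_s}=\tilde O\big(ND^3(\beta\sqrt{m_s}+\varepsilon m_s)\big).$$

An active query is charged at most $N$ at its first miss. Between tests $k$ and $k+1$, it can be charged in at most $3\cdot4^k$ rounds. Active queries therefore cost at most
$$3D\Big(N+\sum_{k<k_s}3\cdot4^k\cdot480NH\sqrt D\,\rho_k\Big)=\tilde O\big(ND^2\beta\sqrt{m_s}\big).$$

There are at most $J(J+1)$ cells, and $m_s\le2T/D$, $D=\tilde O(d)$, $\beta=\tilde O(N)$. Summing over the cells and adding $2N\varepsilon T$ proves Theorem 1. ∎

### B.2 Proof of Theorem 2

Use constant features. Arms $1,2,3$ have features $e_1,e_2,e_3$. Arms $4,\dots,N+1$ have feature $(e_1+e_2+e_3)/3$, and all other arms have feature $0$. For $k\in[3]$, let
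$$\theta^k=(\tfrac14+\varepsilon)(e_1+e_2+e_3)-\varepsilon e_k .$$
In the well-specified instance $\theta^k$, the optimal profiles are the assignments onto $[N+1]\setminus\{k\}$. Every other profile loses at least $2\varepsilon/3$. By hypothesis, at most $T/6$ rounds are suboptimal in expectation.

Run the algorithm on the three instances with the same shared seed and with otherwise independent randomness. Let $i^k_{t,n}$ be the actions. In expectation, all three profiles are optimal in at least $T/2$ rounds.

In any such round, $i^k_{t,n}=i^{k'}_{t,n'}$ for some $k,k'$ and some $n\ne n'$. Otherwise each arm of $[N+1]$ would have exactly one user across the three profiles, and two arms would have the same user. Choosing $k\in[3]$ different from both arms, profile $k$ would put that agent on both, which is impossible.

Now draw $k_1,\dots,k_N$ independently and uniformly from $[3]$, and give agent $n$ the means of $\theta^{k_n}$. This instance is $\varepsilon$-misspecified with parameter $(e_1+e_2+e_3)/4$. Given the seed, silent agents evolve independently, each according to its own means. The actions on this instance therefore have the law of $(i^{k_n}_{t,n})_{t,n}$.

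In each of the rounds above, a collision occurs with probability at least $1/9$. A collision costs at least $1/2$, since the colliding agents could be moved to distinct arms of $[N+1]$ unused by the others. The average regret is at least $\frac T2\cdot\frac19\cdot\frac12=T/36$, so some choice of $k_1,\dots,k_N$ has at least this regret. ∎

### B.3 Proof of the upper bound in Theorem 3

Being $m$-good is preserved by deleting arms and by taking disjoint unions. An assignment of a graph is a matching that covers its agents. A *move* transfers one agent to an adjacent unused arm.

**Lemma 6 (Pruning).** *Let $\nu$ be a maximum matching of $\Gamma$, and let $Z_0$ be the arm set in Fact 2. Let $\Gamma^\nu$ consist of $\nu$ and all edges at $Z_0$.*

1. *$\Gamma^\nu$ uses only agents matched by $\nu$, has the same rank function as $\Gamma$, and is $m$-good if $\Gamma$ is.*
2. *If $\nu$ is an assignment, it can be transformed into any assignment of $\Gamma^\nu$ by at most $N^2$ moves in $\Gamma^\nu$.*

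*Proof.* By Fact 2, $\Gamma^\nu$ is the disjoint union of the restriction of $\Gamma$ to $Z_0$ and one isolated edge for each other arm. Also
$$\mathrm{rk}_\Gamma(S)\le\mathrm{rk}_\Gamma(S\cap Z_0)+|S\setminus Z_0|=\mathrm{rk}_{\Gamma^\nu}(S)\le\mathrm{rk}_\Gamma(S).$$
This proves part 1.

The current and target assignments differ along disjoint paths and cycles. A path is corrected by moving each of its agents once, starting from its unused end.

A cycle has its arms in $Z_0$. By Fact 2, there is a shortest alternating path $a_0,n_1,a_1,\dots,n_p,a_p$ from an unused arm $a_0$ to an arm of the cycle, where $n_i$ currently holds $a_i$. Move $n_1,\dots,n_p$ in turn to $a_0,\dots,a_{p-1}$. This frees $a_p$, so the other agents of the cycle can move to their targets one after another, followed by $n_p$. Then return $n_{p-1},\dots,n_1$ to their former arms. This takes at most $2N$ moves, corrects at least two agents, and changes nothing else. The total is at most $N^2$ moves. □

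A *prefix* of an ordered partition is a union of its first few blocks, possibly none.

**Lemma 7 (Splitting).** *Let $\Gamma$ be $m$-good, $m\ge1$, and have an assignment. Let $(Z_1,\dots,Z_p)$ be an ordered partition of its arms. Then $\Gamma$ has an $(m-1)$-good subgraph $\Gamma'$, with an assignment of the same agents, such that:*

1. *each agent's edges go to a single block, and exactly $\mathrm{rk}_\Gamma(I)$ agents belong to each prefix $I$;*
2. *if $m\ge2$, then $\mathrm{rk}_{\Gamma'}(I\cup S)=\mathrm{rk}_\Gamma(I\cup S)$ for each prefix $I$ and each subset $S$ of the next block.*

*Proof.* We use induction on $p$, taking $\Gamma'=\Gamma$ when $p=1$. For $p>1$, let $Y=Z_1\cup\dots\cup Z_{p-1}$.

If $m\ge2$, let $\nu$ be the winning reply to the first batch $Y$. If $m=1$, take an assignment using $\mathrm{rk}_\Gamma(Y)$ arms of $Y$ (Fact 1), and let $\nu$ be its restriction to $Y$. Let $F$ be the graph induced by $Z_p$ and the agents left unmatched by $\nu$.

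For $m=1$, $F$ has an assignment by construction. For $m\ge2$,
$$\mathrm{rk}_F(S)=\mathrm{rk}_\Gamma(Y\cup S)-\mathrm{rk}_\Gamma(Y)\qquad(S\subseteq Z_p).$$
Indeed, the winning reply to a second batch $S$ gives "$\ge$", and adding $\nu$ to a matching of $F$ gives "$\le$". Hence $F$ has an assignment, and the rest of the strategy shows that $F$ is $(m-1)$-good.

Restrict $\Gamma$ to $Y$ and prune it using $\nu$. By Lemma 6, this gives an $m$-good graph on the agents matched by $\nu$, with unchanged ranks on $Y$. Apply the induction hypothesis to it, and take the disjoint union of the result with $F$. □

**Lemma 8 (One round).** *For $0<\delta\le1$ there are jointly random maps $f_n:[0,1]^K\to K_n$ with the following property for every $y\in[0,1]^K$. Whenever $\|v_n-y\|_\infty\le\delta$ for all $n$, the profile $(f_n(v_n))_n$ is an assignment. Moreover,*
$$\mathbb E\sup_{v_1,\dots,v_N}\ell_y\big((f_n(v_n))_n\big)\le39N^3K^3\delta^{1-1/\kappa},$$
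*where the supremum is over all such views $v_n$.*

*Proof.* If $\kappa<\infty$, put $m=\kappa-1$ and $b=\delta^{-1/\kappa}$. Otherwise put $m=K-1$ and $b=1$. In both cases the catalog graph is $m$-good. Draw $U_1,\dots,U_m$ independently and uniformly from $(0,1)$.

*Partitions.* For a view $v$, start with $P_0=([K])$. Let $\Delta_j$ be the largest range of $v$ on a block of $P_j$. To obtain $P_j$, cut each block $Z$ of $P_{j-1}$ at the values
$$\min_Zv+(U_j+k)\Delta_{j-1}/b,\qquad k=0,\dots,\lceil b\rceil-1.$$
List the nonempty pieces from high to low, with values on a cut going to the lower piece. Let $g_j(v)$ be the least distance from any $v(i)$ to a cut of its block.

We have $\Delta_j\le\Delta_{j-1}/b$, and some block is split whenever $\Delta_{j-1}>0$. Thus $\Delta_m\le\delta^{1-1/\kappa}$ if $\kappa<\infty$, and $\Delta_m=0$ otherwise.

Suppose that $\|v-v'\|_\infty\le a$ and that the two views have the same $P_{j-1}$. Each difference between a value and a cut changes by at most $6a$. Consequently,
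$$|g_j(v)-g_j(v')|\le6a,\qquad P_j(v)\ne P_j(v')\ \Longrightarrow\ g_j(v),\,g_j(v')\le6a. \tag{3}$$

*Assignments.* Start from the catalog graph $\Gamma_0$ and a fixed assignment $\sigma_0$. At step $j$, prune $\Gamma_{j-1}$ using the current assignment. Apply Lemma 7 with $P_j$ to obtain an $(m-j)$-good graph $\Gamma_j$. Then walk to an assignment of $\Gamma_j$ by Lemma 6, padding the walk to exactly $N^2$ steps. All choices follow fixed rules.

This yields assignments $\sigma_0,\dots,\sigma_{mN^2}$. Consecutive ones differ in at most one agent, and those up to index $jN^2$ depend only on $P_1,\dots,P_j$. From index $jN^2$ on, each agent stays in the block of $P_j$ given to it by $\Gamma_j$.

For $i<j$, a prefix $I$ of $P_j$ is a prefix of $P_i$ together with part of the next block. Part 2 of Lemma 7 therefore gives $\mathrm{rk}_{\Gamma_{j-1}}(I)=\mathrm{rk}(I)$. By part 1, $\Gamma_j$ places exactly $\mathrm{rk}(I)$ agents in $I$.

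*The rule.* Set $f_n(v)=\sigma_{l(v)}(n)$, where
$$l(v)=\min\Big\{mN^2,\ \min_{j\in[m]}\big[(j-1)N^2+\lfloor g_j(v)/(13\delta)\rfloor\big]\Big\}.$$
Take two views within $2\delta$ of each other. If all their partitions agree, (3) shows that their indices $l$ differ by at most one. If they first disagree at $P_j$, then both $j$-th terms equal $(j-1)N^2$ and later terms are irrelevant. The indices again differ by at most one, and they lie in the common part of the two sequences. So any two agents use assignments that differ in at most one agent, and they cannot collide.

*Loss.* Let $a=19mN^2\delta$. Suppose that $g_1(y),\dots,g_j(y)>a$. By (3), every view has the same $P_1,\dots,P_j$ as $y$ and has $l\ge jN^2$. The profile then uses $\mathrm{rk}(I)$ arms in each prefix $I$ of $P_j$. By Fact 1, so does some optimal assignment, and the loss is at most $N\Delta_j(y)$.

Given $U_1,\dots,U_{j-1}$ with $\Delta_{j-1}(y)>0$, the probability that $g_j(y)\le a$ is at most $2Kab/\Delta_{j-1}(y)$. Considering the first $j$ with $g_j(y)\le a$, the expected supremum is at most
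$$\sum_{j=1}^m\mathbb E\big[N\Delta_{j-1}\mathbf 1\{g_j\le a\}\big]+N\,\mathbb E\Delta_m\le2mNKab+N\delta^{1-1/\kappa}\le39N^3K^3\delta^{1-1/\kappa}.\qquad\square$$

To finish, let each agent compute the ridge estimate $\hat\theta$, with regularizer 1, from its first $t$ observations. In the $V_t$-norm, misspecification contributes at most $\varepsilon\sqrt t$ to the error, and regularization contributes at most $M$. By Fact 3 and Condition 1, with probability at least $1-1/T$, all agents satisfy for all $t$
$$\|\hat\theta-\theta\|_2\le\delta_t:=\frac{\sqrt{2\ln(NT)+d\ln(1+T)}+M+\varepsilon\sqrt t}{\sqrt{\gamma t}} .$$
In round $t+1$, each agent clips its predicted values to $[0,1]$ and applies Lemma 8 with $\delta_t$ and fresh shared randomness. In round 1, and whenever $\delta_t>1$, the agents play a fixed assignment. The expected regret is at most
$$2N+2N\varepsilon T+39N^3K^3\sum_{t<T}\delta_t^{1-1/\kappa},$$
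which has the claimed order. ∎

### B.4 Proof of the lower bound in Theorem 3

In odd rounds, give all arms the same feature, cycling through $e_1,\dots,e_d$. In even rounds, let $x_t(i)=e_i$. Condition 1 holds because $1+\lfloor t/(2d)\rfloor\ge t/(2d)$. We identify $v\in[0,1]^K$ with a parameter by padding it with zeros.

Fix a silent algorithm, and let $R$ be its worst-case expected regret. Below, $c_i$ and $C_i$ are positive constants depending only on $K$.

**Step 1: a baseline bound.** Fix an assignment. Some agent, holding an arm $a$, has an unused arm $a'$ in its catalog. Give value 1 to the other $N-1$ used arms, values $\frac12\pm\Delta$ and $\frac12\mp\Delta$ to $a$ and $a'$, and value 0 to the rest. Every profile loses at least $2\Delta$ under one of the two signs.

First put a uniformly random sign into $\theta$, with $\Delta=1/(4\sqrt{NT})$. By Fact 4, the two laws of all observations are within total variation $1/4$, so each even round costs $\Omega(\Delta)$. Next give both arms linear value $\frac12$, and use independent signs in the even rounds as misspecification, with $\Delta=\varepsilon/2$. Each even round then costs at least $\Delta$ on average. Hence
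$$R\ge c_1(\sqrt T+\varepsilon T). \tag{4}$$
This settles the case $\kappa=\infty$. Assume from now on that $\kappa<\infty$.

**Step 2: reduction to one round.** Say that an agent *sees* $v$ if its means are $v^\top x_t(i)$. Let $\omega$ consist of the shared seed and a uniformly random even round. Given $\omega$, let $f_n(v)$ be the most likely action of agent $n$ in that round when it sees $v$. This action has probability at least $1/K$.

Put $\delta=\min\{1,\varepsilon+1/(K\sqrt T)\}$, and fix $y,v_1,\dots,v_N\in[0,1]^K$ with $\|v_n-y\|_\infty\le\delta$. On the segment from $y$ to $v_n$, choose $v_n'$ within $\varepsilon$ of $y$ and within $1/(K\sqrt T)$ of $v_n$. The instance with $\theta=y$ in which agent $n$ sees $v_n'$ is $\varepsilon$-misspecified.

By Fact 4, agent $n$ plays $f_n(v_n)$ in this instance with conditional probability at least $1/(2K)$. The agents are independent given $\omega$, and at least $T/3$ rounds are even. Using (4),
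$$\mathbb E_\omega\,\ell_y\big((f_n(v_n))_n\big)\le\bar\ell:=(2K)^N(3R/T+2N\varepsilon)\le C_1R/T. \tag{5}$$

**Step 3: small loss yields a winning matcher.** Put $b=2\delta^{-1/\kappa}\ge2$ and $\Delta_j=b^{1-j}/4$. For disjoint sets $S_1,\dots,S_j$ with $1\le j\le\kappa$, define
$$y^{(j)}=\tfrac12\mathbf 1+\sum_{i\le j}\Delta_i\mathbf 1_{S_i},\qquad I_j=S_1\cup\dots\cup S_j .$$
Call a profile *$j$-proper* if it is an assignment with exactly $\mathrm{rk}(I_j)$ agents in $I_j$.

Let $y$ be $y^{(j)}$ or any point on a segment from $y^{(j)}$ to $y^{(j+1)}$. A profile that is not $j$-proper has $\ell_y\ge\Delta_j/2$. Indeed, by Fact 1, a profile with a collision can be improved by adding an arm worth at least $\frac12$. An assignment with too few arms in $I_j$ can exchange an outside arm for an inside arm, gaining at least $\Delta_j-\Delta_{j+1}\ge\Delta_j/2$.

Write $f(y)=(f_n(y))_n$. For every sequence of disjoint sets, impose the following requirements.

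- For $j\le\kappa$, the profile $f(y^{(j)})$ is $j$-proper.
- For $j<\kappa$, divide the segment from $y^{(j)}$ to $y^{(j+1)}$ into $\lceil\Delta_{j+1}/\delta\rceil$ equal steps. At each step, advance the agents' views one at a time. Every resulting profile is $j$-proper.

By (5) and Markov's inequality, each profile fails its requirement with probability at most $2\bar\ell/\Delta_j$. There are at most $\kappa(\kappa+1)^K$ sequences of sets. The probability of any failure is thus at most
$$C_2\,\bar\ell\Big(\frac1{b\delta}+\frac1{\Delta_\kappa}\Big)\le C_3\,\bar\ell\,\delta^{-(1-1/\kappa)} . \tag{6}$$

Suppose that some $\omega$ satisfies every requirement. Along the chain from $f(y^{(j)})$ to $f(y^{(j+1)})$, consecutive profiles differ in at most one agent and have equally many agents in $I_j$. So the *set* of agents in $I_j$ is constant along the chain.

Let the matcher answer batch $S_j$ with those pairs $(n,f_n(y^{(j)}))$ whose arm lies in $S_j$. This reply depends only on the batches revealed so far. By the preceding paragraph and induction, it uses only unmatched agents, and afterwards the matched agents are exactly those that $f(y^{(j)})$ places in $I_j$. There are $\mathrm{rk}(I_j)$ of them. The matcher thus wins the $\kappa$-batch game, contradicting Definition 3.

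Hence the right side of (6) is at least 1. By (5), $R\ge c_2T\delta^{1-1/\kappa}$. Since $\delta\ge(\varepsilon+T^{-1/2})/K$, the lower bound follows. ∎

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Process the arms one at a time. Give arm $i$ to an unmatched agent $n$ whose catalog is smallest among those containing $i$, if there is one. It suffices to show that, for any set of future arms, some maximum matching of the remaining problem contains $(n,i)$.

Take any maximum matching. If $i$ is unmatched, switch $n$ to $i$. If $i$ is matched to $n'\ne n$, then $K_n\subseteq K_{n'}$, so $n$ can take $i$ while $n'$ takes the former arm of $n$, if any. Neither change reduces the size. ∎

*Proof of Proposition 2.* By Hall's theorem, any $q\ge2$ agents and any $p$ arms admit a matching of size $\min\{p,q\}$. The matcher must therefore match every revealed arm until no agent is left.

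Call an unrevealed arm *neutral* if every unmatched agent can pull it. Suppose that all revealed arms are matched and that no unmatched agent's missing arm has been revealed. Then there are exactly $K-N$ neutral arms. By revealing only neutral arms, the adversary can leave one unmatched agent after $\lceil(N-1)/(K-N)\rceil$ batches, and no sooner. It then wins by revealing that agent's missing arm.

It remains to show that any other play loses for the adversary. Suppose that $q\ge2$ agents are unmatched and a batch contains the missing arm of one of them, say agent $n$. If the batch has at least $q$ arms, the matcher matches everyone and wins. Otherwise it matches the batch without using $n$. This is possible by Hall's theorem if $q\ge3$. If $q=2$, the batch is $\{n\}$, which the other agent can pull.

Agent $n$ can now pull every remaining arm. The matcher continues one arm at a time, using $n$ only when no other unmatched agent can pull the arm. At that moment at most one other agent is unmatched, and its missing arm has just appeared, so it too can pull every remaining arm. The matcher never fails. ∎
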